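# Domain Generalization by Averaging Weights: Small Shifts Are Absorbed Exponentially Fast under a Spectral Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Weight averaging is among the most reliable methods for domain generalization (DG). Its usual explanation, flatness, has two gaps. The standard bound charges the same price for domain shift whether or not weights are averaged, and averaging comes with no general guarantee of flatness. We address both gaps for $k$ conditionally independent checkpoints whose laws satisfy a Poincaré inequality with constant $\kappa$, with distances measured in units of their spread.

For convex $L$-Lipschitz losses, a shift of the loss landscape of size $\gamma\le 1/(64\kappa)$ can cost a single checkpoint order $L\gamma$. In expectation it costs the average only a factor $1+128\kappa\gamma$ and an additive $L\gamma e^{-k/(64\kappa)}$, in every dimension. For bounded non-convex Lipschitz losses, including deep networks under covariate shift, order $\kappa\log L$ checkpoints remove the Lipschitz constant from the shift term. The exponential rate and this checkpoint count are optimal in order. Finally, for every nonnegative convex loss in $d$ parameters, $\mathrm{poly}(\kappa,\log d)$ checkpoints make the average flat against all small perturbations at once, and order $\log d$ are necessary. This last result rests on a two-sided Gaussian comparison theorem, which we extend from log-concave laws to all laws with a spectral gap and nondegenerate covariance.

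## 1 Introduction

Models are rarely deployed on the distribution they were trained on. Domain generalization (DG) asks for low risk on an unseen target domain when only source domains are available. Few DG algorithms beat empirical risk minimization under a controlled protocol [1]. Weight averaging [2] is a notable exception, both along one trajectory, as in SWAD [3], and across runs [4, 5].

Cha et al. [3] attribute this success to flat minima. They bound the target risk by a robust empirical risk [6], a source–target divergence, and a confidence term. They also observe that iterates lie at the edge of a basin while their average lies inside it. From this they suggest that flatness matters more under shift than in-domain, and that a high-dimensional model needs many averaged weights.

Their bound does not establish these claims. Its divergence term is unaffected by averaging, as Ramé et al. [4] point out, and Cha et al. themselves list the lack of a flatness guarantee for SWAD as a limitation. Other analyses treat asymmetric valleys [7] or checkpoints close enough to linearize the network [4]. Flatness alone need not imply generalization, even for convex losses [8]. One could approximate the average by a Gaussian, but the Wasserstein error in the central limit theorem is of order $\sqrt{d/k}$ [9]. This is far too large for tens of checkpoints and millions of parameters.

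We identify a mechanism that needs far fewer checkpoints. A checkpoint at the edge of a basin cannot follow a shift of the landscape completely. A spectral gap forces it to be able to follow a fixed *fraction* of any small shift, on average. The next checkpoint follows a fraction of what remains, so the part that the average cannot follow decays geometrically.

**Table 1: One checkpoint versus an average of $k$, under Assumption (A).** The middle column is attained by the examples in Section 4.

| Setting | One checkpoint | Average |
|---|---|---|
| Convex loss, shift $\gamma\le 1/(64\kappa)$ | additive cost of order $L\gamma$ | factor $1+128\kappa\gamma$, additive cost $L\gamma e^{-k/(64\kappa)}$ |
| Non-convex loss in $[0,1]$ | additive cost of order $\min\{1,L\gamma\}$ | cost $\sqrt\alpha+\sqrt k\gamma$ in root risk, if $k\gtrsim\kappa\ln(1+L^2/\alpha)$ |
| Convex loss, flatness radius | $O(1/d)$ | $1/(18\sqrt\kappa)$, if $k\gtrsim\kappa^4\ln^3(2\kappa d)$ |

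**Contribution.** Under a spectral gap assumption on the checkpoints, we prove dimension-free DG bounds in which averaging reduces the shift term itself (Theorems 1 and 2). For convex losses, we prove that averaging produces flat solutions (Theorem 3), including dense averaging along a stationary mixing trajectory (Corollary 1). No result assumes that the checkpoint law is log-concave or has a density.

## 2 A Theoretical Relationship between Averaging and Domain Shift

Let $\ell(\theta;z)\ge0$ be the loss of $\theta\in\mathbb R^d$ on an example $z=(x,y)$. Write $\mathcal E_{\mathcal D}(\theta)$ for the population risk on the source mixture $\mathcal D$, and $\mathcal E_{\mathcal T}(\theta)$ for the risk on a target $\mathcal T$. Training produces random checkpoints $\theta_1,\dots,\theta_k$ with average $\bar\theta$. Expectations are over this randomness, and the target does not depend on it. The letter $C$ denotes universal constants.

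**Assumption (A).** There are a matrix $\Sigma\succ0$, a number $\kappa\ge1$ and a $\sigma$-field $\mathcal H$ such that, conditionally on $\mathcal H$, the checkpoints are independent and
$$
\operatorname{Cov}(\theta_j)\succeq\Sigma,\qquad \operatorname{Var}g(\theta_j)\le\kappa\,\mathbb E\langle\Sigma\nabla g(\theta_j),\nabla g(\theta_j)\rangle \tag{1}
$$
for every $j$ and every $C^1$ function $g$ with bounded gradient.

We write $|v|$ for the Euclidean norm and $\|v\|=|\Sigma^{-1/2}v|$. Shifts and Lipschitz constants refer to $\|\cdot\|$.

Condition (1) says that a checkpoint spreads over a region without bottlenecks. It allows arbitrarily steep walls. Taking $\Sigma$ to be the covariance, it holds in the following cases.

- For every log-concave density, $\kappa\le C$ by the Kannan–Lovász–Simonovits theorem [10]. This covers the Gibbs law of any convex loss, at any temperature, restricted to any convex body.
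- Adding to the potential an arbitrary non-convex term of oscillation $b$ gives $\kappa\le Ce^{2b}$, by the Holley–Stroock argument [11].
- The uniform law on a sphere in dimension $d\ge2$, which is a curved valley of zero thickness, has $\kappa\le2$.

Independence holds for separate runs. For one Markov trajectory, the $\theta_j$ may be averages over consecutive blocks of equal length, with $\mathcal H$ generated by the states at the block boundaries. Then $\bar\theta$ is the dense average, and (1) is an assumption on the conditional block laws. Section 3.2 gives a version that needs (1) only for the stationary law.

Following the picture of displaced loss surfaces in [2, 3], we call $\mathcal T$ a **$\gamma$-shift** of $\mathcal D$ if some random pair $(z,\Delta)$, with $z\sim\mathcal D$ and $\|\Delta\|\le\gamma$, satisfies
$$
\mathcal E_{\mathcal T}(\theta)\le\mathbb E_{z,\Delta}\,\ell(\theta+\Delta;z)\quad\text{for all }\theta .
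$$
The displacement may depend on the example. Additive offsets at a layer with a bias parameter are of this form.

**Theorem 1.** *Assume (A), and let $0<\gamma\le1/(64\kappa)$.*

*(a) For each fixed $\Delta$ with $\|\Delta\|\le\gamma$, there are $\theta_1',\dots,\theta_k'$ on an extension of the probability space such that $\operatorname{Law}(\theta_j')\le3\operatorname{Law}(\theta_j)$ for all $j$, and*
$$
\mathbb E\Big\|\bar\theta+\Delta-\frac1k\sum_j\theta_j'\Big\|\le\gamma\,e^{-k/(64\kappa)} .
$$

*(b) If each $\ell(\cdot;z)$ is convex and $L$-Lipschitz, then every $\gamma$-shift $\mathcal T$ satisfies*
$$
\mathbb E\,\mathcal E_{\mathcal T}(\bar\theta)\le(1+128\kappa\gamma)\,\frac1k\sum_j\mathbb E\,\mathcal E_{\mathcal D}(\theta_j)+L\gamma\,e^{-k/(64\kappa)} .
$$

The proof is in Appendix A.2. Its successive removal of a residual resembles the golfing scheme of Gross [12].

Part (a) involves no loss function. It says that a shifted average is, up to an exponentially small error, an average of checkpoints that training could have produced. Thus convexity is needed only to ensure that averages are good on the source. Suppose that $\mathcal E_{\mathcal D}$ is merely $L$-Lipschitz, and is at most $a$ on every average of $k$ points from the checkpoint supports. Then (a) gives $\mathbb E\,\mathcal E_{\mathcal D}(\bar\theta+\Delta)\le a+L\gamma e^{-k/(64\kappa)}$.

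The next theorem drops that requirement too, by comparing the target risk of the average with its own source risk.

**Theorem 2.** *Assume (A). Suppose $\ell$ takes values in $[0,1]$ and is $L$-Lipschitz in $\theta$, for all inputs in a convex set containing both domains. Let $\alpha>0$, and let $k$ be even with $k\ge4\kappa\ln(1+L^2/\alpha)$. Then*
$$
\sqrt{\mathbb E\,\mathcal E_{\mathcal T}(\bar\theta)}\le\sqrt{\mathbb E\,\mathcal E_{\mathcal D}(\bar\theta)+\alpha}+D_k \tag{2}
$$
*in each of the following cases.*

*(a) $\mathcal T$ is a $\gamma$-shift, for any $\gamma$, and $D_k=\sqrt k\,\gamma$.*

*(b) The model has a fully connected first layer: $\theta=(W,w)$ and $\ell(\theta;x,y)=\Phi(Wx,w;y)$. Moreover $\Sigma=\sigma^2I$, and the checkpoints satisfy $\mathbb E\|W_j\|_{\rm op}^2\le B^2$. The target is arbitrary, and $D_k=\inf(\mathbb E\,c(z,z')^2)^{1/2}$ over couplings of $\mathcal D$ and $\mathcal T$. Here $c(z,z)=0$, $c=1$ if the labels differ, and otherwise*
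$$
c(z,z')=\min\Big\{1,\ \frac{\sqrt k\,B}{\sigma}\cdot\frac{|x-x'|}{\min_{u\in[x,x']}|u|}\Big\}.
$$

The proof is in Appendix A.3. In case (b), $D_k^2$ is at most the total variation distance, which is the divergence used in [3]. It can also be small for domains with disjoint supports.

Standard Wasserstein bounds [13] multiply the shift by the Lipschitz constant of the whole network. In (2), only the first layer multiplies the shift. For ReLU networks with bounded inputs and layer norms and a bounded Lipschitz loss, $\log L$ grows at most linearly with depth. The required $k$ therefore also grows at most linearly with depth, for fixed $\kappa$.

Theorem 2 resembles a randomized smoothing certificate [14], although no noise is added to the average. Its proof is related to Fisher information and entropy estimates under a Poincaré inequality [9, 15, 16, 17]. The closest of these in form is the entropy bound in [9], which depends logarithmically on the initial roughness but carries a factor $d$.

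## 3 Averaging Finds Flat Solutions

### 3.1 A guarantee for the robust risk

Robust risk minimization uses $f^\gamma(\theta)=\max_{\|\Delta\|\le\gamma}f(\theta+\Delta)$ [3, 6]. Here the perturbation is chosen after the weights are known, so Theorem 1 does not apply. Put $\Lambda=\ln(2\kappa d)$, and let $G$ be an independent standard Gaussian vector.

**Theorem 3.** *Assume (A). Let $f:\mathbb R^d\to[0,\infty)$ be convex, with $\mathbb E[f(\theta_j)\mid\mathcal H]\le a$ for all $j$. For $\gamma=1/(18\sqrt\kappa)$ and every $s\ge0$,*
$$
\mathbb P\Big(f^\gamma\big(\bar\theta+s\Sigma^{1/2}G\big)>2a\Big)\le C\kappa^{3/2}\Lambda\Big(\sqrt{\frac{\kappa\Lambda}{k}}+s\Big).
$$

The proof is in Appendix A.5. With $s=0$, order $\kappa^4\Lambda^3$ checkpoints make the *robust* risk of the average at most twice the bound on the *ordinary* risk of a checkpoint, with probability $0.99$. No Lipschitz or smoothness constant appears, and $f$ may be a source loss or a target loss.

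With $s>0$, the theorem also covers random perturbations of length of order $\sqrt d/(\kappa^{3/2}\Lambda)$. Flatness in random directions is what [3] measures empirically.

The main ingredient is a comparison theorem. A *gauge* is a finite, nonnegative, convex, positively homogeneous function. It need not be symmetric.

**Theorem 4.** *Let $X,X_1,\dots,X_k$ be independent centered vectors in $\mathbb R^d$ satisfying (1) with $\Sigma=I$. For every gauge $\varphi$,*
$$
\mathbb E\varphi(G)\le C\kappa^{3/2}\Lambda\;\mathbb E\varphi(X),\qquad
\mathbb E\varphi\Big(\frac1k\sum_jX_j\Big)\le C\sqrt{\frac{\kappa\Lambda}{k}}\;\mathbb E\varphi(G).
$$

The proof is in Appendix A.4. For isotropic log-concave vectors, inequalities of these two types are due to Bizeul and Klartag [18] and to Eldan and Lehec [19], respectively. See also [20] for log-concave sums. The proofs in [18, 19] use stochastic localization, which needs estimates for a whole family of tilted log-concave measures.

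Theorem 4 uses only the spectral gap of the given law. The price is a larger power of $\kappa$, and $\log d$ in place of $\sqrt{\log d}$, in the first inequality. Our proof combines three known tools: the forward–backward decomposition of Lyons and Zheng [21], the contraction of the proximal sampler [22], and a polynomial argument from the theory of $K$-convexity [23].

### 3.2 Dense and overfit-aware averaging

SWAD averages every iterate in a window where the validation loss is controlled by a threshold. We idealize that window as a stationary chain inside a sublevel set.

**Corollary 1.** *Let $(w_t)$ be a stationary Markov chain with kernel $P$, whose marginal $\mu$ satisfies (1). Let $\bar w$ be the average of $kb$ consecutive iterates, and put $\beta=\mathbb E\,d_{\rm TV}(P^b(w_0,\cdot),\mu)$. Let $f$ be convex with $f\le a$ on the support of $\mu$.*

*(a) If $f$ is $L$-Lipschitz and $\|\Delta\|\le\gamma\le1/(64\kappa)$, then*
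$$\mathbb Ef(\bar w+\Delta)\le a+L\gamma\big(e^{-k/(64\kappa)}+k\beta\big).$$

*(b) For $\gamma=1/(18\sqrt\kappa)$,*
$$\mathbb P\big(f^\gamma(\bar w)>a\big)\le C\sqrt{\kappa^4\Lambda^3/k}+2k\beta .$$

The proof is in Appendix A.5. The spacing $b$ occurs only in the analysis. Dense averaging therefore obtains the bound of the best spacing without knowing the mixing time.

## 4 Tightness

**The exponential rate.** Fix $n\ge2$. Let the checkpoints be independent copies of $X=|\xi|e_J\in\mathbb R^n$, where $\xi\sim N(0,3n)$ and $J$ is an independent uniform index. Then $\operatorname{Cov}X\succeq(3-6/\pi)I\succeq I$. On each half-axis, apply the Gaussian Poincaré inequality to the odd extension of $g-g(0)$. This gives
$$
\operatorname{Var}g(X)\le\mathbb E(g(X)-g(0))^2\le3n\,\mathbb E|\nabla g(X)|^2 ,
$$
so (A) holds with $\Sigma=I$ and $\kappa=3n$.

Take the convex loss $f(\theta)=L\max\{-\theta^{(1)},0\}$ and the shift $\Delta=-\gamma e_1$. All checkpoints and averages have source loss zero. The first coordinate of $\bar\theta$ vanishes with probability $(1-3/\kappa)^k$, so
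$$
\mathbb Ef(\bar\theta+\Delta)\ge L\gamma(1-3/\kappa)^k\ge L\gamma\,e^{-6k/\kappa}.
$$
Hence the exponent in Theorem 1 is optimal up to a universal factor. In this example a single checkpoint loses at least $L\gamma/2$. Averaging gains nothing in-domain and an exponentially large factor out-of-domain, in line with the conjecture of [3].

**The logarithm of the Lipschitz constant.** In the same example, use the loss $\min\{1,f\}$, with $\gamma=1/L$ and $\alpha=1/L^2$. Inequality (2) then implies $e^{-6k/\kappa}\le4k/L^2$. So it can hold only if $k\ge(\kappa/6)\ln(L^2/4k)$.

**The logarithm of the dimension.** Let the checkpoints be independent and uniform on $[-\sqrt3,\sqrt3]^d$. Then (A) holds with $\Sigma=I$ and $\kappa=2$. Let $f$ be the distance to this cube, and let $\gamma\le1$. Each coordinate of $\bar\theta$ independently exceeds $\sqrt3-\gamma$ with probability at least $(\gamma/2\sqrt3)^k$. Therefore
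$$
\mathbb P\big(f^\gamma(\bar\theta)=0\big)\le\exp\big(-d\,(\gamma/2\sqrt3)^k\big).
$$
One checkpoint has flatness radius $O(1/d)$, and a constant radius requires $k=\Omega(\log d)$. Thus the number of weights must grow with the dimension for worst-case flatness. By Theorem 1, it need not grow for robustness to a fixed target.

## 5 Discussion and Limitations

**Assumption (A) is not verified for deep network training.** The test loss in Theorem 2 may be that of a deep network, but the spectral gap remains a hypothesis. It is a natural one within a basin, whereas $\kappa$ can be very large across separated basins. We report no experiments.

**The shifts are small relative to the checkpoint spread.** Theorems 1 and 2 bound risks in expectation over training, in terms of population source risk, which must be estimated on held-out data. In Theorem 2 the shift term grows like $\sqrt k$. Some deterioration is unavoidable there, because the average converges to a point, and a non-convex loss may have a cliff next to that point.

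**The flatness guarantee is not tight.** A gap remains between $\log d$ and $\log^3d$ checkpoints. Theorem 3 also does not assert that the average is the flattest point of the basin.

## 6 Concluding Remarks

Under a spectral gap, independent checkpoints share a small shift among themselves and leave only an exponentially small remainder. This yields DG bounds whose shift term improves with averaging, independently of the number of parameters. For convex losses, polylogarithmically many checkpoints also give worst-case flatness. Establishing (A) for fine-tuned networks is the natural next problem.

## References

[1] I. Gulrajani, D. Lopez-Paz. In search of lost domain generalization. ICLR, 2021.

[2] P. Izmailov et al. Averaging weights leads to wider optima and better generalization. UAI, 2018.

[3] J. Cha et al. SWAD: Domain generalization by seeking flat minima. NeurIPS, 2021.

[4] A. Ramé et al. Diverse weight averaging for out-of-distribution generalization. NeurIPS, 2022.

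[5] M. Wortsman et al. Model soups. ICML, 2022.

[6] M. Norton, J. Royset. Diametrical risk minimization: theory and computations. arXiv:1910.10844.

[7] H. He, G. Huang, Y. Yuan. Asymmetric valleys: beyond sharp and flat local minima. NeurIPS, 2019.

[8] M. Schliserman, S. Vansover-Hager, T. Koren. Flat minima and generalization: insights from stochastic convex optimization. arXiv:2511.03548.

[9] T. Courtade, M. Fathi, A. Pananjady. Existence of Stein kernels under a spectral gap, and discrepancy bounds. arXiv:1703.07707.

[10] P. Bizeul, B. Klartag, J. Lehec. Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474.

[11] R. Holley, D. Stroock. Logarithmic Sobolev inequalities and stochastic Ising models. J. Stat. Phys., 1987.

[12] D. Gross. Recovering low-rank matrices from few coefficients in any basis. IEEE Trans. Inf. Theory, 2011.

[13] J. Shen et al. Wasserstein distance guided representation learning for domain adaptation. AAAI, 2018.

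[14] J. Cohen, E. Rosenfeld, Z. Kolter. Certified adversarial robustness via randomized smoothing. ICML, 2019.

[15] O. Johnson, A. Barron. Fisher information inequalities and the central limit theorem. Probab. Theory Relat. Fields, 2004.

[16] S. Artstein, K. Ball, F. Barthe, A. Naor. On the rate of convergence in the entropic central limit theorem. Probab. Theory Relat. Fields, 2004.

[17] A dimension-free bound for the entropic central limit theorem. arXiv:2612.22618.

[18] P. Bizeul, B. Klartag. Distances between non-symmetric convex bodies: optimal bounds up to polylog. arXiv:2510.20511.

[19] R. Eldan, J. Lehec. Bounding the norm of a log-concave vector via thin-shell estimates. GAFA Seminar Notes, 2014.

[20] A quantitative reverse Hargé inequality and applications in convex geometry. arXiv:2612.43060.

[21] T. Lyons, W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. Astérisque, 1988.

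[22] Y. Chen, S. Chewi, A. Salim, A. Wibisono. Improved analysis for a proximal algorithm for sampling. COLT, 2022.

[23] G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry.* Cambridge University Press, 1989.

## A Proof of Theorems

A linear change of coordinates reduces to $\Sigma=I$, so that $\|\cdot\|=|\cdot|$. Call a random vector *regular* if it satisfies (1) with $\Sigma=I$. Translates of regular vectors are regular. The test functions in Lemmas 1 and 2 are $C^1$ with bounded gradient.

### A.1 Technical Lemmas

**Lemma 1.** *If $X$ is regular and $\lambda>0$, then*
$$
\operatorname{Var}g(X)+\lambda\,\mathbb E|\nabla g(X)|^2\ge\Big(\lambda+\frac{\lambda}{\lambda+\kappa-1}\Big)|\mathbb E\nabla g(X)|^2 .
$$

*Proof.* Put $m=\mathbb E\nabla g(X)$ and $V=\operatorname{Var}g(X)$. For $t\ge0$ let
$$D_t=\mathbb E|\nabla g(X)-tm|^2=D_0-(2t-t^2)|m|^2 .$$
Use $\operatorname{Cov}X\succeq I$, then the Poincaré inequality for $g-t\langle m,\cdot\rangle$, and then Cauchy–Schwarz:
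$$
t^2|m|^2\le\operatorname{Var}(t\langle m,X\rangle)\le\big(\sqrt V+\sqrt{\kappa D_t}\big)^2\le(1+\kappa/\lambda)(V+\lambda D_t).
$$
Hence $V+\lambda D_0\ge\lambda|m|^2\big(2t-t^2+t^2/(\lambda+\kappa)\big)$. Take $t=(\lambda+\kappa)/(\lambda+\kappa-1)$. ∎

**Lemma 2.** *If $\bar X$ is the average of $n$ independent regular vectors and $\varepsilon>0$, then*
$$
\Big(1-\frac\kappa n\ln(1+1/\varepsilon)\Big)|\mathbb E\nabla f(\bar X)|^2\le n\operatorname{Var}f(\bar X)+\varepsilon\,\mathbb E|\nabla f(\bar X)|^2 .
$$

*Proof.* Let $S_j=X_1+\dots+X_j$ and $S_0=0$. Define $P_0=\lambda=n\varepsilon$ and $P_{j+1}=P_j+P_j/(P_j+\kappa-1)$. We claim that, for all $h$,
$$
P_j|\mathbb E\nabla h(S_j)|^2\le\operatorname{Var}h(S_j)+\lambda\,\mathbb E|\nabla h(S_j)|^2 . \tag{3}
$$
This is an equality for $j=0$. For $j\ge1$, put $g(x)=\mathbb Eh(S_{j-1}+x)$. By the law of total variance and the induction hypothesis applied to $h(\cdot+x)$, the right side of (3) is at least
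$$\operatorname{Var}g(X_j)+P_{j-1}\mathbb E|\nabla g(X_j)|^2 .$$
Lemma 1 now gives (3).

Next, $P_{j+1}-P_j\ge P_j/(P_j+\kappa)$ and $\ln(P_{j+1}/P_j)\ge1/(P_j+\kappa)$. Thus $P_j+\kappa\ln P_j$ increases by at least one at each step. Since also $P_n\le\lambda+n$, we get $P_n\ge n-\kappa\ln(1+1/\varepsilon)$. Apply (3) to $h(s)=f(s/n)$. ∎

**Lemma 3.** *Let $X\sim\mu$ be regular, let $|v|\le1/2$, and put $q=1-1/(12\kappa)$. There is a coupling $X+v=X'+r$ with*
$$
\operatorname{Law}(X')\le3\mu,\qquad |r|\le|v|\ \text{ a.s.},\qquad \mathbb E|r|\le q|v| .
$$

*Proof.* First let $h$ be smooth and $1$-Lipschitz, with values in $[0,1]$. Its variance is at most $1/4$. Lemma 1 with $\lambda=\kappa$ gives, for every $u$,
$$
|\mathbb E\nabla h(X+u)|^2\le\frac{\kappa+1/4}{\kappa+1/2}\le1-\frac1{6\kappa}\le q^2 .
$$
Integrating along the segment from $0$ to $v$ gives $\mathbb Eh(X+v)\le\mathbb Eh(X)+q|v|$. Mollification removes the smoothness requirement.

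Now let $g\ge0$ be $1$-Lipschitz, and write $g=\min\{g,1\}+(g-1)_+$. From $x$ to $x+v$, the second term increases by at most $\frac12\mathbf 1\{g(x)\ge\frac12\}\le g(x)$. Therefore
$$
\mathbb Eg(X+v)\le2\,\mathbb Eg(X)+q|v| . \tag{4}
$$

Let $\mathcal N$ be the set of probability measures $\nu\le2\mu$. For any $1$-Lipschitz $g$ with $\mu$-median $b$,
$$\max_{\nu\in\mathcal N}\int g\,d\nu=b+2\,\mathbb E(g(X)-b)_+ .$$
Applying (4) to $(g-b)_+$ yields $\mathbb Eg(X+v)-\max_{\nu\in\mathcal N}\int g\,d\nu\le q|v|$.

The densities of the measures in $\mathcal N$ form a convex weak-* compact subset of $L^\infty(\mu)$. By the minimax theorem and Kantorovich duality, some $\nu\in\mathcal N$ satisfies $W_1(\operatorname{Law}(X+v),\nu)\le q|v|$.

Couple $X+v$ optimally with $X'\sim\nu$. On the event $|X+v-X'|>|v|$, replace $X'$ by $X$. This reduces the cost, makes it at most $|v|$, and leaves $\operatorname{Law}(X')\le\nu+\mu\le3\mu$. ∎

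The admissible laws of $(X,X')$ in Lemma 3 form a compact set with closed graph in $(\mu,v)$. We may therefore choose the coupling measurably in $(\mu,v)$.

**Lemma 4** (cf. [22]). *Let $X$ be regular and $Y=X+\sqrt\kappa\,G$. For square-integrable $h$ and $g$,*
$$
\operatorname{Var}\mathbb E[h(Y)\mid X]\le\tfrac12\operatorname{Var}h(Y),\qquad \operatorname{Var}\mathbb E[g(X)\mid Y]\le\tfrac12\operatorname{Var}g(X).
$$
*In particular, $\mathbb E\operatorname{Cov}(X\mid Y)\succeq I/2$.*

*Proof.* By density, take $h$ smooth and compactly supported, and put $\tilde h(x)=\mathbb Eh(x+\sqrt\kappa G)$. Gaussian integration by parts and Bessel's inequality give $\operatorname{Var}(h(Y)\mid X)\ge\kappa|\nabla\tilde h(X)|^2$. Hence
$$\operatorname{Var}h(Y)\ge\operatorname{Var}\tilde h(X)+\kappa\,\mathbb E|\nabla\tilde h(X)|^2\ge2\operatorname{Var}\tilde h(X).$$
The second inequality follows by taking adjoints on mean-zero functions. Applying it to linear $g$ gives the last claim. ∎

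### A.2 Proof of Theorem 1

**(a)** Condition on $\mathcal H$, and start with the residual $R_0=k\Delta$. At step $j$, let $v_j$ be the vector in the direction of $R_{j-1}$ of length $\min\{|R_{j-1}|,1/2\}$. The checkpoint $\theta_j$ is independent of the earlier steps. We may therefore apply Lemma 3 conditionally on them, and write $\theta_j+v_j=\theta_j'+r_j$. Put $R_j=R_{j-1}-v_j+r_j$. Then $\operatorname{Law}(\theta_j')\le3\operatorname{Law}(\theta_j)$, and telescoping gives
$$
\bar\theta+\Delta=\frac1k\sum_j\theta_j'+\frac{R_k}{k}.
$$

Let $u(t)=e^t-1$. We have $|R_j|\le|R_{j-1}|-|v_j|+|r_j|$, where $|r_j|$ lies in $[0,|v_j|]$ and has conditional mean at most $q|v_j|$. Since $u$ is convex and increasing,
$$
\mathbb E[u(|R_j|)\mid\text{earlier steps}]\le q\,u(|R_{j-1}|)+(1-q)\,u(|R_{j-1}|-|v_j|).
$$
The last value of $u$ is at most $e^{-1/2}u(|R_{j-1}|)$, because either $|v_j|=1/2$ or its argument is zero. Each step thus multiplies $\mathbb Eu(|R_j|)$ by at most
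$$1-\frac{1-e^{-1/2}}{12\kappa}\le e^{-1/(32\kappa)} .$$
Using $t\le u(t)\le te^t$, we conclude that
$$
\mathbb E|R_k|/k\le\gamma\,e^{k\gamma-k/(32\kappa)}\le\gamma\,e^{-k/(64\kappa)} .
$$

**(b)** Fix $(z,\Delta)$. Put $f=\ell(\cdot;z)$, $a=\frac1k\sum_j\mathbb Ef(\theta_j)$ and $\eta=64\kappa\gamma\le1$. Apply (a) to $\Delta/\eta$, whose norm is at most $1/(64\kappa)$. Since $f$ is convex, nonnegative and $L$-Lipschitz,
$$
\mathbb Ef(\bar\theta+\Delta/\eta)\le3a+\frac{L}{64\kappa}e^{-k/(64\kappa)} .
$$
Also $\mathbb Ef(\bar\theta)\le a$, and $\bar\theta+\Delta=(1-\eta)\bar\theta+\eta(\bar\theta+\Delta/\eta)$. Hence
$$\mathbb Ef(\bar\theta+\Delta)\le(1+2\eta)a+L\gamma e^{-k/(64\kappa)} .$$
Integrate over $(z,\Delta)$. ∎

### A.3 Proof of Theorem 2

Consider a smooth family of $L$-Lipschitz losses $f_t:\mathbb R^d\to[0,1]$, for $t\in[0,1]$, such that
$$
\partial_tf_t(\theta)=\langle\nabla f_t(\theta),v_t(\theta)\rangle .
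$$
Suppose each $v_t$ is affine, with $\mathbb E\|v_t(\theta_j)\|^2\le V^2$ for all $j$ and $t$. Put $m(t)=\mathbb Ef_t(\bar\theta)$. We claim that
$$
\sqrt{m(1)}\le\sqrt{m(0)+\alpha}+\sqrt k\,V . \tag{5}
$$

Let $\bar\theta_{[1]}$ and $\bar\theta_{[2]}$ be the averages of the two halves of the checkpoints. Condition on $\mathcal H$ and on $\bar\theta_{[i]}$. Apply Lemma 2 to the other half and to the function $u\mapsto f_t((\bar\theta_{[i]}+u)/2)$, with $n=k/2$ and $\varepsilon=\alpha/L^2$. The prefactor in Lemma 2 is at least $1/2$, so
$$
\big|\mathbb E[\nabla f_t(\bar\theta)\mid\mathcal H,\bar\theta_{[i]}]\big|^2\le4k\operatorname{Var}\big(f_t(\bar\theta)\mid\mathcal H,\bar\theta_{[i]}\big)+2\alpha .
$$
Since $f_t^2\le f_t$, the right side has expectation at most $4k(m(t)+\alpha)$.

Because $v_t$ is affine, $v_t(\bar\theta)=\frac12v_t(\bar\theta_{[1]})+\frac12v_t(\bar\theta_{[2]})$ and $\mathbb E\|v_t(\bar\theta_{[i]})\|^2\le V^2$. Cauchy–Schwarz gives $|m'(t)|\le2\sqrt k\,V\sqrt{m(t)+\alpha}$. Integrating the derivative of $\sqrt{m+\alpha}$ proves (5).

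**(a)** Take $f_t=\ell(\cdot+t\Delta;z)$ and $v_t=\Delta$, so that $V=\gamma$. For nonsmooth $\ell$, mollify and pass to the limit.

**(b)** Fix examples $z\neq z'$ with $c(z,z')<1$. They share a label $y$, and $x_t=x+t(x'-x)$ never vanishes. In the original coordinates, take
$$
f_t(\theta)=\Phi(Wx_t,w;y),\qquad v_t(\theta)=\Big(\frac{W(x'-x)\,x_t^\top}{|x_t|^2},\ 0\Big).
$$
Both $\partial_tf_t$ and $\langle\nabla f_t,v_t\rangle$ equal $\langle\nabla_1\Phi,W(x'-x)\rangle$. Moreover $\|v_t(\theta)\|=|W(x'-x)|/(\sigma|x_t|)$. So (5) holds with $\sqrt k\,V=c(z,z')$.

For nonsmooth $\Phi$, note that mollifying $\Phi$ replaces each $f_t$ by an average of its translates in $\theta$. This preserves its range and Lipschitz constant, so we may again pass to the limit. We obtain
$$
\sqrt{\mathbb E\ell(\bar\theta;z')}\le\sqrt{\mathbb E\ell(\bar\theta;z)+\alpha}+c(z,z'),
$$
which is trivially true also when $c=1$ or $z=z'$.

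In both cases, Minkowski's inequality over $(z,\Delta)$ or $(z,z')$ gives (2). ∎

### A.4 Proof of Theorem 4

Put $M=\mathbb E\varphi(G)$. For a unit vector $v$, Jensen's inequality gives $M\ge\mathbb E\varphi(\langle G,v\rangle v)\ge\varphi(v)/\sqrt{2\pi}$. Thus $\varphi$ is $3M$-Lipschitz, and we may assume $M>0$. The Poincaré inequality for the coordinates gives $\mathbb E|X|^2\le\kappa d$.

**A reversible chain.** Start at $Z_0=X$. Given $Z_i$, put $Y_i=Z_i+\sqrt\kappa\,G_i$ with a fresh standard Gaussian $G_i$. Then draw $Z_{i+1}$ from the conditional law of $X$ given $X+\sqrt\kappa G=Y_i$. Define $\tilde G_i$ by $Y_i=Z_{i+1}+\sqrt\kappa\,\tilde G_i$.

The sequence $Z_0,Y_0,Z_1,\dots,Z_n$ has the same law as its reversal. Hence the $\tilde G_i$ are also independent standard Gaussians, and
$$
Z_i-Z_{i+1}=\sqrt\kappa\,(\tilde G_i-G_i). \tag{6}
$$

**The second inequality.** Take $n=\lceil\log_4(2d)\rceil$. Sum (6) over $i<n$ and condition on $X$. Since the $G_i$ are independent of $X$,
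$$
X=\sqrt{\kappa n}\;\mathbb E[G^*\mid X]+e,\qquad G^*=n^{-1/2}\sum_{i<n}\tilde G_i,\qquad e=\mathbb E[Z_n\mid X].
$$
Here $G^*$ is standard Gaussian and $e$ is centered. Applying Lemma 4 at each of the $2n$ half-steps gives $\mathbb E|e|^2\le4^{-n}\kappa d\le\kappa$.

Perform this construction independently for $X_1,\dots,X_k$, and average. The average of the $G_j^*$ has the law of $G/\sqrt k$. Subadditivity and Jensen's inequality yield
$$
\mathbb E\varphi\Big(\frac1k\sum_jX_j\Big)\le\sqrt{\kappa n/k}\;M+3M\sqrt{\kappa/k},
$$
which proves the second inequality.

**The first inequality.** Define $F(g)=\mathbb E[Z_1\mid G_0=g]$. For $\rho\in[-1,1]$, let $T_\rho F(g)=\mathbb EF(\rho g+\sqrt{1-\rho^2}\,G)$. We need three facts.

*(i)* Jensen's inequality gives $\mathbb E\varphi(T_\rho F(G))\le\mathbb E\varphi(Z_1)=\mathbb E\varphi(X)$.

*(ii)* The function $F$ has mean zero, and its degree-one Hermite component is $g\mapsto Ag$, where $A=\mathbb E[Z_1G_0^\top]$. Given $Y_0$, the vectors $Z_0$ and $Z_1$ are independent with the same law. Therefore
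$$
\sqrt\kappa\,A=\mathbb E[Z_1Y_0^\top]-\mathbb E[Z_1Z_0^\top]=\operatorname{Cov}X-\operatorname{Cov}\mathbb E[X\mid Y_0]=\mathbb E\operatorname{Cov}(X\mid Y_0).
$$
So $A$ is symmetric, and $A\succeq I/(2\sqrt\kappa)$ by Lemma 4. It follows that $AG$ has the law of $G/(2\sqrt\kappa)$ plus an independent centered Gaussian. Hence $\mathbb E\varphi(AG)\ge M/(2\sqrt\kappa)$.

*(iii)* For both signs, $\mathbb E\varphi(\pm T_\rho F(G))\le3\sqrt\kappa\,|\rho|M$. To see this, let $\rho\ne0$ and $n'=\lfloor\rho^{-2}\rfloor\ge1/(2\rho^2)$. Take independent standard Gaussians $H_0,\dots,H_{n'}$, and put
$$H=\rho\sum_{i=1}^{n'}H_i+\sqrt{1-n'\rho^2}\,H_0 .$$
Then $H$ is standard Gaussian and has correlation $\rho$ with each $H_i$, $i\ge1$. Thus
$$
T_\rho F(H)=\mathbb E\Big[\frac1{n'}\sum_{i=1}^{n'}F(H_i)\Bigm|H\Big].
$$
Since $\mathbb E[Z_0\mid G_0]=0$, identity (6) gives $F(G_0)=\sqrt\kappa\,\mathbb E[G_0-\tilde G_0\mid G_0]$. So the average above is $\sqrt\kappa$ times a conditional expectation of a difference of two vectors, each with law $N(0,I/n')$. Jensen's inequality and subadditivity give the bound $2M\sqrt{\kappa/n'}\le3\sqrt\kappa\,|\rho|M$.

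Now let $U=\nabla\varphi(AG)$, which exists almost surely. It satisfies $|U|\le3M$, $\langle U,AG\rangle=\varphi(AG)$, and $\langle U,v\rangle\le\varphi(v)$ for all $v$. The operator $T_\rho$ multiplies the degree-$j$ Hermite component by $\rho^j$. Therefore
$$
p(\rho):=\mathbb E\langle U,T_\rho F(G)\rangle=\sum_{j\ge1}c_j\rho^j,\qquad \sum_j|c_j|\le\|U\|_{L^2}\|F\|_{L^2}\le3M\sqrt{\kappa d}.
$$
The three facts say that
$$
p(\rho)\le\mathbb E\varphi(X),\qquad c_1\ge\frac M{2\sqrt\kappa},\qquad |p(\rho)|\le3\sqrt\kappa\,|\rho|M .
$$
Hence the power series $\psi(\rho)=p(\rho)/(c_1\rho)$ has $\psi(0)=1$ and $|\psi|\le6\kappa$ on $[-1,1]$. The absolute values of its coefficients sum to at most $6\kappa\sqrt d$.

Let $Q$ be its Taylor polynomial of degree $N=\lceil\log_2(24\kappa\sqrt d)\rceil$. On $[-\frac12,\frac12]$ we have $|Q-\psi|\le\frac14$, and so $|Q|\le7\kappa$. Bernstein's inequality for polynomials gives
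$$
|Q'(\rho)|\le\frac{7\kappa N}{\sqrt{1/4-\rho^2}}\le17\kappa N\qquad\text{for }|\rho|\le\tfrac14 .
$$
At $\rho_0=1/(68\kappa N)$ we thus have $Q(\rho_0)\ge\frac34$ and $\psi(\rho_0)\ge\frac12$. Finally,
$$
\mathbb E\varphi(X)\ge p(\rho_0)\ge\frac{c_1\rho_0}2\ge\frac{M}{272\,\kappa^{3/2}N},
$$
and $N\le C\Lambda$. ∎

### A.5 Proof of Theorem 3 and Corollary 1

*Proof of Theorem 3.* Condition on $\mathcal H$. Put $K=\{f\le2a\}$, $m_j=\mathbb E\theta_j$, $X_j=\theta_j-m_j$ and $\bar m=\frac1k\sum_jm_j$.

Each $m_j$ is interior to $K$. If $a>0$, this follows from $f(m_j)\le a$. If $a=0$, it follows because $\theta_j\in K$ almost surely and its covariance is nonsingular. Let $\varphi_j$ and $\varphi$ be the Minkowski functionals of $K-m_j$ and $K-\bar m$.

We first show that $\mathbb E\varphi_j(X_j)\le2$. This is clear if $a=0$. Suppose $a>0$ and $t=\varphi_j(x-m_j)>1$. Convexity gives
$$2a=f\big(m_j+(x-m_j)/t\big)\le a+f(x)/t .$$
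Thus $\varphi_j(x-m_j)\le1+f(x)/a$ for all $x$, which proves the claim.

Next we bound $\varphi_j$ pointwise. For a unit vector $u$, put $\xi=\langle u,X_j\rangle$ and $\tau=\mathbb E\xi^2\ge1$. The Poincaré inequality for truncations of $\xi^2$ gives $\mathbb E\xi^4\le\tau^2+4\kappa\tau\le5\kappa\tau^2$. By Hölder's inequality,
$$\mathbb E\xi_+=\tfrac12\mathbb E|\xi|\ge\frac1{2\sqrt{5\kappa}} .$$
If $\langle w,\cdot\rangle\le\varphi_j$, then $\mathbb E\langle w,X_j\rangle_+\le2$, and so $|w|\le4\sqrt{5\kappa}\le9\sqrt\kappa$. A gauge is the supremum of its linear minorants. Hence $\varphi_j(v)\le9\sqrt\kappa\,|v|$.

We also have $\varphi\le\frac1k\sum_j\varphi_j$. Indeed, if $t_j>\varphi_j(v)$, then $m_j+v/t_j\in K$. Averaging these points shows that $\varphi(v)$ is at most the harmonic mean of the $t_j$, and hence at most their arithmetic mean.

Consequently $\varphi(\Delta)\le\frac12$ whenever $|\Delta|\le\gamma$. The first inequality of Theorem 4, applied to each $\varphi_j$, gives $\mathbb E\varphi(G)\le C\kappa^{3/2}\Lambda$. The second inequality then gives
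$$
\mathbb E\varphi(\bar\theta-\bar m+sG)\le C\kappa^{3/2}\Lambda\big(\sqrt{\kappa\Lambda/k}+s\big). \tag{7}
$$
If $\varphi(\bar\theta-\bar m+sG)\le\frac12$, the whole ball of radius $\gamma$ around $\bar\theta+sG$ lies in $K$. Markov's inequality completes the proof. ∎

*Proof of Corollary 1.* Replace $f$ by $(f-a)_+$, so that $a=0$. Write $\bar w=\frac1b\sum_{i=1}^b\bar w_{[i]}$, where each $\bar w_{[i]}$ averages $k$ iterates spaced $b$ apart. By the Markov property, the joint law of those $k$ iterates is within $k\beta$ of $\mu^{\otimes k}$ in total variation. Under either law, their average lies in $K=\{f=0\}$.

For (a), this gives $0\le f(\bar w_{[i]}+\Delta)\le L\gamma$. Theorem 1(b) then yields
$$\mathbb Ef(\bar w_{[i]}+\Delta)\le L\gamma\big(e^{-k/(64\kappa)}+k\beta\big).$$
Average over $i$ and use convexity of $f$.

For (b), let $m$ be the mean of $\mu$, and let $\varphi$ be the Minkowski functional of $K-m$. Since $0\le\varphi(\bar w_{[i]}-m)\le1$, inequality (7) with $s=0$ gives
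$$\mathbb E\varphi(\bar w_{[i]}-m)\le C\sqrt{\kappa^4\Lambda^3/k}+k\beta .$$
By convexity of $\varphi$, the same bound holds for $\bar w$. Apply Markov's inequality at level $\frac12$, as above. ∎
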